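# Efficient or Worst-Case Optimal: The Exact Trade-off for Weighted Averaged SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged stochastic gradient descent (SGD) can be tuned to have the smallest asymptotic covariance on smooth problems. It can also be tuned to have the optimal $O(1/n)$ error on all strongly convex problems, smooth or not. We show that it cannot do both, and we determine the trade-off. Suppose the asymptotic variance must be within a factor $1+\epsilon$ of optimal for all curvatures in $[\mu,L]$. As $\epsilon\to0$, the best worst-case constant is asymptotic to $\frac\pi2(1-\mu/L)\epsilon^{-1/2}$ if the step sizes may depend on the horizon, and to $\frac{(L-\mu)^2}{8L(L+\mu)}\epsilon^{-1}\log(1/\epsilon)$ if they may not. In the first case the optimal reciprocal step size follows a cycloid. Over all first-order methods with prescribed coefficients, the answer is $\frac14\log(1/\epsilon)$, and a new one-pass method attains it.

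## 1 Introduction

There are two standard reasons to average the iterates of SGD. The first is statistical. On smooth problems, uniform averaging with slowly decaying steps attains the sandwich covariance $V$ (Ruppert, 1988; Polyak and Juditsky, 1992), which is locally asymptotically minimax (Duchi and Ruan, 2021). The second concerns the worst case. With steps of order $1/(\mu i)$, suffix averaging and polynomial-decay averaging attain the optimal error $O(G^2/(\mu n))$ on $\mu$-strongly convex problems with stochastic subgradients of size $G$, without any smoothness (Rakhlin et al., 2012; Lacoste-Julien et al., 2012; Shamir and Zhang, 2013).

Wei, Zhu and Wu (2023) examined the second group of schemes by the first criterion. They found the limiting covariance $wV$, with a prefactor $w>1$ for both schemes, and remarked that this suggests a trade-off. Their calculation does not show whether the loss is necessary, since other weights combined with other step sizes might avoid it. We ask: *how small can the non-smooth worst-case error be if the prefactor must be below $1+\epsilon$?*

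Write the worst-case error as $CG^2/(\mu n)$. The table gives the smallest possible $C$, up to a factor $1+o(1)$ as $\epsilon\to0$.

| Class of methods | Smallest $C$ |
|---|---|
| Weighted SGD, steps independent of $n$ | $\dfrac{(L-\mu)^2}{8L(L+\mu)}\,\dfrac{\log(1/\epsilon)}{\epsilon}$ |
| Weighted SGD, steps depending on $n$ | $\dfrac\pi2\Big(1-\dfrac\mu L\Big)\dfrac1{\sqrt\epsilon}$ |
| All linear first-order methods | $\dfrac14\log\dfrac1\epsilon$ |

The lower bounds allow negative weights and irregular step sizes. The last line shows that momentum, dual averaging and mini-batching cannot remove the conflict. The optimal SGD schemes are closely related to the weights studied by Wei, Zhu and Wu.

**Related Works.** Earlier lower bounds of this kind concern a given output rule. Uniform averaging loses a factor $\log n$ on non-smooth problems (Rakhlin et al., 2012), and so does the last iterate with standard steps (Harvey et al., 2019). Knowing the horizon removes the loss for the last iterate (Jain et al., 2019), and this knowledge is necessary (Kornowski and Shamir, 2026; arXiv:2612.41420). Zamani and Glineur (2023) found exact last-iterate constants for the subgradient method, in which a term $\frac14\log n$ also appears. Tail averaging with long steps can miss the $1/n$ rate when the Hessian is not Lipschitz (arXiv:2407.10955). Hagedorn and Jarre (2024) and Shen and Li (2026) optimize weights over quadratic problems. Lacoste-Julien et al. (2012) asked whether the long steps of the smooth theory can help in the non-smooth case. We know of no earlier lower bound on the worst-case error that holds for all step sizes and weights under a constraint on the asymptotic variance.

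Section 2 states the main results. Section 3 gives the optimal SGD schemes and Section 4 the optimal linear method. Section 5 discusses limitations. All proofs are in the appendices.

## 2 The Trade-off for Weighted SGD

### 2.1 Overview

Let $F:\mathbb R^d\to\mathbb R$ have minimizer $x^*$. A method with horizon $n$ queries $x_0,\dots,x_{n-1}$, receives stochastic subgradients $g_1,\dots,g_n$, and returns $\tilde x_n$. Weighted SGD is

$$x_i=x_{i-1}-\eta_{n,i}g_i,\qquad \tilde x_n=\sum_{i=0}^n w_{n,i}x_i,\qquad \sum_{i=0}^nw_{n,i}=1.\tag{1}$$

Fix $0<\mu<L$ and $G,R>0$. We consider three nested classes of methods. In each, the coefficients are deterministic real numbers that may depend on $n,\mu,L,G,R$, but not on the problem or its dimension.

- $\mathcal M_{\rm lin}$: each $x_i-x_0$ is a linear combination of $g_1,\dots,g_i$, and $\tilde x_n-x_0$ is a linear combination of $g_1,\dots,g_n$.
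- $\mathcal M_{\rm hor}$: methods (1) with real weights and positive steps, where steps larger than $1/\mu$ occur only among the first $o(n)$.
- $\mathcal M_{\rm any}$: methods in $\mathcal M_{\rm hor}$ with $\eta_{n,i}=\eta_i$. The weights may still depend on $n$.

We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\mathbb E_i$ for expectation given the history up to step $i$. The letter $K$ denotes constants that may change from line to line. We also use

$$\Delta=\frac1\mu-\frac1L,\qquad \vartheta=\frac{L-\mu}{L+\mu},\qquad \rho=\frac{2\mu L}{L+\mu},\qquad J=\frac{\Delta\vartheta}4=\frac{\vartheta^2}{2\rho}.$$

### 2.2 Main Results

**Assumption 2.1.** $F$ is $\mu$-strongly convex, $|x_0-x^*|\le R$, and
$$\mathbb E_{i-1}g_i\in\partial F(x_{i-1}),\qquad (\mathbb E_{i-1}|g_i|^2)^{1/2}\le G+L|x_{i-1}-x^*|.$$

**Assumption 2.2.** Assumption 2.1 holds with $g_i=\nabla f(x_{i-1},\xi_i)$, where the $\xi_i$ are i.i.d., $\mathbb E\nabla f(x,\xi)=\nabla F(x)$, and $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le L|x-y|$. The Hessian $A=\nabla^2F(x^*)$ exists, and $S=\operatorname{Cov}\nabla f(x^*,\xi)$ satisfies $0<\operatorname{tr}S\le G^2$.

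Assumption 2.1 is the usual non-smooth model, with linear growth in place of a bounded domain (compare Grimmer and Li, 2023). Assumption 2.2 is essentially the smooth model of Wei, Zhu and Wu. With $V=A^{-1}SA^{-1}$, define the *prefactor* and the *worst-case constant* of a method by

$$w=\sup_{\text{Assumption 2.2}}\ \limsup_{n\to\infty}\frac{n\,\mathbb E|\tilde x_n-x^*|^2}{\operatorname{tr}V},\qquad C=\limsup_{n\to\infty}\ \sup_{\text{Assumption 2.1}}\frac{\mu n}{G^2}\,\mathbb E[F(\tilde x_n)-F(x^*)].$$

The suprema include all dimensions. Let $C_{\rm lin}(\epsilon)$, $C_{\rm hor}(\epsilon)$ and $C_{\rm any}(\epsilon)$ be the infimum of $C$ over the methods in each class that have $w<1+\epsilon$.

**Theorem 2.3.** *As $\epsilon\to0$,*

$$\text{(i)}\ \ C_{\rm hor}(\epsilon)\sim\frac\pi2\Big(1-\frac\mu L\Big)\frac1{\sqrt\epsilon},\qquad\qquad \text{(ii)}\ \ C_{\rm any}(\epsilon)\sim\frac{(L-\mu)^2}{8L(L+\mu)}\,\frac{\log(1/\epsilon)}\epsilon .$$

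The proof of (i) has two parts. First, near-efficiency at the two curvatures $\mu$ and $L$ forces $1/(n\eta_{n,i})$ to follow a profile $q(i/n)$ with $q(0)=q(1)=0$ and $\int q'^2\le4\epsilon/\Delta^2$, whatever the weights are. Second, a non-smooth problem forces $C$ to be at least about $\frac\mu2\int1/q$. The best such profile is a cycloid. In (ii), every earlier time is also a possible horizon, which constrains the steps further.

**Theorem 2.4.** *As $\epsilon\to0$, $\ C_{\rm lin}(\epsilon)\sim\frac14\log(1/\epsilon)$.*

**Remark 2.5.** The lower bounds use the constraint on $w$ only for the scalar mean estimation model

$$f(x,\xi)=\tfrac\lambda2x^2+\xi x,\qquad \xi\sim\mathcal N(0,G^2),\qquad x_0=R.\tag{2}$$

Theorem 2.3 uses $\lambda\in\{\mu,L\}$, and Theorem 2.4 uses only $\lambda=\mu$. The results are therefore unchanged if Assumption 2.2 is strengthened by a Lipschitz Hessian or by higher moments.

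In model (2) the output of a linear method is Gaussian, so convergence in distribution implies convergence of second moments. This gives the following consequence.

**Corollary 2.6.** *If a linear method satisfies $\sqrt n(\tilde x_n-x^*)\stackrel D\to\mathcal N(0,V)$ in model (2) with $\lambda=\mu$, then its worst-case error under Assumption 2.1 is not $O(1/n)$.*

**Remark 2.7.** The hard problem for Theorem 2.3 has $d=3$ and a time-dependent oracle. The oracle can be made i.i.d. in $d=4$. Add a noiseless coordinate with objective $\lambda v^2/2$ and $v_0=R$. For all but finitely many $\lambda\in[\mu,L]$, the values $v_i=R\prod_{j\le i}(1-\lambda\eta_{n,j})$ are distinct, so the query reveals the time. The oracle is then a fixed function of the query and an independent random sign. At points that are never visited it can return the subgradient of least norm. Beretta et al. (2026) use an extra coordinate in a similar way.

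## 3 Optimal Schemes

Let $q$ be $\mu$-Lipschitz on $[0,1]$, positive on $(0,1]$, and linear near $0$ with $q(0)=0$. Let $\psi$ be a probability density on $[0,1]$ that vanishes near $0$ and has finite total variation $\operatorname{TV}(\psi)$ when extended by zero. Set

$$\eta_{n,i}=\frac1{n\,q(i/n)},\qquad w_{n,i-1}=\int_{(i-1)/n}^{i/n}\psi\quad(1\le i\le n),\qquad w_{n,n}=0.\tag{3}$$

**Proposition 3.1.** *The scheme (3) satisfies*

$$C\le\frac\mu2\int_0^1\frac\psi q+2\operatorname{TV}(\psi),\qquad w\le1+\sup_{\mu\le\lambda\le L}\int_0^1(\varphi_\lambda-1)^2,$$

*where*
$$\varphi_\lambda(t)=\frac\lambda{q(t)}\int_t^1\psi(u)\exp\Big(-\lambda\int_t^u\frac1q\Big)du.\tag{4}$$

*Under Assumption 2.2, $\sqrt n(\tilde x_n-x^*)\stackrel D\to\mathcal N\big(0,\int_0^1\varphi_AV\varphi_A\,dt\big)$, where $\varphi_A$ is (4) with $A$ in place of $\lambda$.*

### 3.1 Known Horizon: Cycloid Step Sizes

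Define one arch of a cycloid by
$$\chi\Big(\frac{\alpha-\sin\alpha}{2\pi}\Big)=1-\cos\alpha,\qquad 0\le\alpha\le2\pi .$$
For large $T$, put $t_0=T^{-3}$ and

$$q(t)=\min\Big\{\frac{\chi(t)}T,\frac t{\sqrt T},\frac{1-t}{\sqrt T}\Big\}\quad(t\le1-t_0),\qquad \psi=\frac{1-q'/\rho}{1-2t_0}\,\mathbf 1_{[t_0,1-t_0]},$$

with $q$ constant on $[1-t_0,1]$.

**Corollary 3.2.** *As $T\to\infty$, this scheme has $w-1\le(1+o(1))(\pi\Delta/T)^2$ and $C\le(1+o(1))\mu T/2$.*

The steps decrease during the first half of the run and increase symmetrically during the second. The weights are approximately proportional to $\rho+\eta_{n,i}^{-1}-\eta_{n,i+1}^{-1}$. These are the adaptive weights of Wei, Zhu and Wu, taken at the harmonic mean $\rho$ of the extreme curvatures.

### 3.2 Unknown Horizon: A Mixture of Three Averages

For large $c$, take $\eta_i=c/i$, so that $q(t)=t/c$. With $h=1/\log c$, let

$$\psi(t)\ \propto\ \mathbf 1\{t\ge h/c\}\Big(1+\vartheta^2t^{\rho c}+\frac{2}{(L+\mu)h}\mathbf 1\{t\ge e^{-h/c}\}\Big).$$

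**Corollary 3.3.** *As $c\to\infty$, this scheme has $w-1\le(J+o(1))/c$ and $C\le(1+o(1))\frac{\mu c}2\log c$.*

The three terms are a long suffix average, a polynomial-decay average, and extra weight on the last iterates. The same proof applied to the first term alone gives $w-1\le(1+o(1))/(2\mu c)$. Thus suffix averaging that discards a vanishing fraction of the run already has the optimal order.

## 4 A New Method: Bridge Averaging

On a quadratic, the mean of the query points is efficient if the sum of the observed gradients is $o(\sqrt n)$. The following method steers this sum toward zero at time $n$, in the manner of a Brownian bridge.

Fix an integer $r\ge1$ and a small $\theta>0$. For $n$ divisible by 4, put
$$m=n/2,\quad h=\theta^{1/(2r)},\quad m_0=\lceil h^2n\rceil,\quad N=\lceil n^{3/4}\rceil,\quad \ell_i=n+\lceil\theta n\rceil-i.$$
Define $c_0,\dots,c_r$ by $\sum_jc_jX^j=\sum_{l=1}^r(1-X)^l/l$.

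1. **Localize.** Run $m$ SGD steps with $\eta_i=1/(\mu i)$. Let $z$ be the mean of $x_{i-1}$ over $m/2<i\le m$, and let $\bar x$ be the mean over $i\le m_0$.
2. **Probe.** Start at $v_0=z+n^{1/4}(z-\bar x)$ and run $rN$ SGD steps of size $h/N$ on fresh samples. Let $v_j$ be the position after $jN$ steps, and put $\Gamma=h^{-1}n^{-1/4}\sum_jc_jv_j$.
3. **Steer.** Put $Z_m=\sum_{i\le m}g_i+m_0\Gamma$. For $m<i\le n$, query $y_i=z-Z_{i-1}/(2\mu\ell_i)$, call the response $g_i$, and set $Z_i=Z_{i-1}+g_i$.

The output is
$$\tilde x_n=\frac1n\Big(m_0z+\sum_{m_0<i\le m}x_{i-1}+\sum_{m<i\le n}y_i\Big).$$

The method is linear because $\sum_jc_j=0$, and it stores a bounded number of vectors. The $o(n)$ probe queries can be taken from the budget without changing $w$ or $C$.

On smooth problems $\Gamma$ approximates $A(z-\bar x)$. It therefore moves the earliest gradients to $z$, so the method can use their information without averaging the poor early iterates. This is a form of gradient transport (Arnold et al., 2019). Queries built from gradient sums appear in Bather's algorithm (see Schwabe, 1994) and in dual averaging (Nesterov, 2009).

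**Proposition 4.1.** *For each $r$ there is $K$ such that, for all small $\theta$,*
$$w\le1+K\theta\log\frac1\theta,\qquad C\le\Big(\frac14+\frac1{2r}\Big)\log\frac1\theta+K.$$

## 5 Discussion

A prefactor above one is unavoidable for every linear method with the optimal non-smooth rate. The cost of bringing the prefactor close to one is polynomial for weighted SGD and logarithmic for the best linear method.

Our results let $n\to\infty$ first and $\epsilon\to0$ second, and we make no claim about finite-sample performance. The lower bounds do not cover data-dependent steps, weights or preconditioners. When each sample loss is Lipschitz and strongly convex, empirical risk minimization has error $O(G^2/(\mu n))$ (Shalev-Shwartz et al., 2009), and it is efficient under classical conditions. We leave open whether a nonlinear method with one gradient query per sample can have both properties with a dimension-free constant.

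## A Proof of Main Results

Take $x^*=0$ and $F(x^*)=0$, and drop the index $n$ from steps and weights. For a sequence $a$, write $\langle a\rangle=n^{-1}\sum_{i=1}^na_i$ and $|a|_n=\langle a^2\rangle^{1/2}$.

If a linear method receives $g_i=\lambda x_{i-1}+\zeta_i$, with arbitrary vectors $\zeta_i$, then

$$\tilde x_n=p_0^\lambda x_0-\frac1{n\lambda}\sum_{i=1}^n\phi_i^\lambda\zeta_i\tag{5}$$

for deterministic scalars $p_0^\lambda$ and $\phi_i^\lambda$. For weighted SGD,

$$p_i^\lambda=\sum_{k=i}^nw_k\prod_{j=i+1}^k(1-\lambda\eta_j),\qquad \phi_i^\lambda=n\lambda\eta_ip_i^\lambda.\tag{6}$$

Thus $\phi_i^\lambda/(n\lambda)$ is the scalar form of the matrix $\Phi_{n,i}$ of Wei, Zhu and Wu.

Under Assumption 2.2, primes denote the *linearized run*. It starts at $0$ and receives $g_i'=Ax_{i-1}'+\zeta_i$, where $\zeta_i=\nabla f(0,\xi_i)$. With $\varrho(x)=\nabla F(x)-Ax$,

$$g_i-g_i'=\nabla F(x_{i-1})-\nabla F(x_{i-1}')+\varrho(x_{i-1}')+M_i,\tag{7}$$

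where the $M_i$ are martingale differences with $\|M_i\|\le L\|x_{i-1}\|$.

### A.1 Technical Lemmas

The lemmas are proved in Appendix B. The last two contain the main argument for SGD.

**Lemma A.1.** *Consider a linear method.*

*(i) If $w<1+\epsilon$ and $\lambda\in[\mu,L]$, then $p_0^\lambda\to0$, and $|\phi^\lambda-1|_n^2\le\epsilon$ for large $n$.*

*(ii) If $\|\tilde x_n-\tilde x_n'\|=o(n^{-1/2})$ for every problem satisfying Assumption 2.2, then $w\le1+\sup_{\lambda\in[\mu,L]}\limsup_n|\phi^\lambda-1|_n^2$.*

**Lemma A.2.** *Under Assumption 2.2, $\|\varrho(y)\|=o(\varsigma)$ as $\varsigma\to0$, uniformly over $y=\sum_jB_j\zeta_j$ with deterministic matrices satisfying $\sum_j|B_j|^2\le\varsigma^2$.*

Every linearized query has this form. If a query has norm $O(\varsigma)$ throughout Assumption 2.1, then applying that bound to the linearized problem with isotropic noise gives $\sum_j|B_j|^2=O(\varsigma^2)$.

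**Lemma A.3.** *Use the steps in (3), and let $b_i=\|x_i\|^2/\eta_i$. Uniformly in $n\ge i$ and over Assumption 2.1, $b_i$ is bounded, $b_i\le4G^2/\mu+o(1)$ as $i\to\infty$, and*
$$2\,\mathbb EF(x_{i-1})\le b_{i-1}-b_i+\eta_i(G^2+o(1)).\tag{8}$$
*For each problem satisfying Assumption 2.2, $\|x_i-x_i'\|=o(i^{-1/2})$ uniformly in $n\ge i$.*

For a method in $\mathcal M_{\rm hor}$, define

$$q_i=\frac{p_i^\mu-p_i^L}\Delta,\qquad \dot q_i=n(q_i-q_{i-1}),\qquad D_i=n\eta_iq_i,\qquad I_n(\tau)=\Big\langle\frac1{\max(q,\tau)}\Big\rangle .$$

**Lemma A.4.** *If $w<1+\epsilon$, then $q_n=0$, $q_0\to0$, and for large $n$*
$$|\dot q|_n\le2\sqrt\epsilon/\Delta,\qquad |D-1|_n\le\sqrt\epsilon/\vartheta.\tag{9}$$
*Moreover, let $s_0=0$, let $s_1,\dots,s_n$ be real, and put $s_i^-=s_{i-1}$ and $u_i=(s_i-s_{i-1})/\eta_i$. Then, with $K=K(\mu,L)$,*
$$\sum_iw_is_i\ge\langle s^-\rangle-K\sqrt\epsilon\,(|s^-|_n+|u|_n).\tag{10}$$

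**Lemma A.5.** *For $0<\delta<1/10$ there is $K=K(\delta,\mu,L)$ with the following property. Let $0<\tau\le\epsilon<1$, and take a method in $\mathcal M_{\rm hor}$ with $w<1+\epsilon$. For each large $n$ there is a problem in $\mathbb R^3$ satisfying Assumption 2.1 on which, surely,*
$$\frac{\mu n}{G^2}F(\tilde x_n)\ge(1-8\delta)\frac\mu2I_n(\tau)-K\frac\epsilon\tau .$$

### A.2 Proof of Theorem 2.3

The upper bounds follow from Corollary 3.2 with $T\sim\pi\Delta/\sqrt\epsilon$ and Corollary 3.3 with $c\sim J/\epsilon$. For the lower bounds, fix $\delta\in(0,1/10)$ and a method with $w<1+\epsilon$.

**(i)** Take $\tau=\epsilon$ and $b=2\sqrt\epsilon/\Delta$. Let $Q$ be the linear interpolation of the values $\max(q_i,\tau)$ at the points $i/n$, and let $Q_*=\max Q$. For large $n$, Lemma A.4 gives $Q(0)=Q(1)=\tau$ and $\int Q'^2\le b^2$. Convexity on each subinterval gives $\int1/Q\le I_n(\tau)$. By Cauchy–Schwarz,

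$$b\sqrt{I_n(\tau)-\frac1{Q_*}}\ \ge\int_0^1|Q'|\sqrt{\frac1Q-\frac1{Q_*}}\ \ge2\int_\tau^{Q_*}\sqrt{\frac1y-\frac1{Q_*}}\,dy\ \ge\pi\sqrt{Q_*}-4\sqrt\tau .$$

Since $(x-y)_+^2\ge(1-\delta)x^2-y^2/\delta$ for $x,y\ge0$,

$$I_n(\tau)\ge\frac1{Q_*}+\frac{(1-\delta)\pi^2Q_*}{b^2}-\frac{16\tau}{\delta b^2}\ge\sqrt{1-\delta}\,\frac{\pi\Delta}{\sqrt\epsilon}-\frac{4\Delta^2}\delta .$$

Apply Lemma A.5, then let $\epsilon\to0$ and $\delta\to0$. Since $\mu\Delta=1-\mu/L$, this proves (i).

**(ii)** Choose $B$ with $(1/\vartheta+1)^2/B<\delta/4$, and then $\kappa\in(0,\delta/4]$ with $\kappa\sqrt{2B}\le\delta/J$. Assume $\epsilon\le1/(4B)$. Let $Q_i^m$ be $m$ times the value of $q_i$ at horizon $m$. Choose $m_1\ge1/(B\epsilon)$ so that (9) holds at every horizon $m\ge m_1$. The steps do not depend on the horizon, so

$$Q_m^m=0,\qquad\sum_{i\le m}(Q_i^m-Q_{i-1}^m)^2\le\frac{4\epsilon m}{\Delta^2},\qquad\sum_{i\le m}(\eta_iQ_i^m-1)^2\le\frac{\epsilon m}{\vartheta^2}.\tag{11}$$

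Quantities without a superscript refer to horizon $n$. Let $W_m$ consist of the last $\lceil B\epsilon m\rceil$ indices up to $m$. Call $m\in[m_1,n]$ *quiet* if
$$\sum_{i\in W_m}\big[(D_i-1)^2+\dot q_i^2\big]\le\kappa^2\epsilon m .$$

*Step 1: most indices are quiet.* If $i\in W_m$, then $i\le m\le2i$ and $m-i+1\le4B\epsilon i$. Hence $\sum_{m:\,i\in W_m}1/(\epsilon m)\le4B$. By (9), the number of indices that are not quiet is at most
$$m_1+4B\kappa^{-2}\sum_i\big[(D_i-1)^2+\dot q_i^2\big]\le K\epsilon n$$
for large $n$, where $K=K(\delta,\mu,L)$.

*Step 2: a quiet $m$ satisfies $Q_m^n\le(1+\delta)H$, where $H=(1+\delta)\epsilon m/J$.* Suppose not. On $W_m$, Cauchy–Schwarz gives $|Q_i^n-Q_m^n|\le\kappa\sqrt{2B}\,\epsilon m\le\delta H$. Thus $Q_i^n\ge H$ and $\eta_iH\le D_i$ on $W_m$.

Let $X_i$ be $Q_i^m/H$ clipped to $[0,1]$. Then
$$1-X_i\le|1-\eta_iQ_i^m|+|D_i-1|\qquad(i\in W_m).$$
This is clear if $Q_i^m\le0$ or $Q_i^m\ge H$. Otherwise it follows from $\eta_iQ_i^m\le D_iX_i\le X_i+|D_i-1|$.

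Consequently $\sum_{W_m}(1-X_i)^2\le(1/\vartheta+\kappa)^2\epsilon m$, and some $j\in W_m$ has $(1-X_j)^2<\delta/4$. Since $X_m=0$, telescoping and (11) give

$$1-\frac\delta4<2\sum_{j<i\le m}(1-X_i)|X_i-X_{i-1}|\le\frac{4(1/\vartheta+\kappa)\epsilon m}{\Delta H}=\frac{1+\kappa\vartheta}{1+\delta}\le1-\frac\delta2 .$$

This is a contradiction.

*Step 3.* Take $\tau=\epsilon^2$. Every quiet $m\ge J\epsilon n$ has $\max(q_m,\tau)\le(1+\delta)^2\epsilon m/(Jn)$. At most $K\epsilon n$ indices are excluded, and $1/m$ is decreasing. Therefore

$$I_n(\tau)\ge\frac J{(1+\delta)^2\epsilon}\sum_{K\epsilon n<m\le n}\frac1m\ge\frac{J\,(\log(1/\epsilon)-K)}{(1+\delta)^2\epsilon}.$$

The error term in Lemma A.5 is $K/\epsilon$. Let $\epsilon\to0$ and then $\delta\to0$. Since $\mu J/2=(L-\mu)^2/(8L(L+\mu))$, this proves (ii). ∎

### A.3 Proof of Theorem 2.4

For the upper bound, use Proposition 4.1 with $\theta=\epsilon/\log^2(1/\epsilon)$, and then let $r\to\infty$.

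For the lower bound we assign separate coordinates to separate time scales, as in last-iterate constructions (Harvey et al., 2019; Beretta et al., 2026). Here identity (5) lets us ignore where the method queries.

Fix a small $\delta>0$ and a method with $w<1+\epsilon$, and write $\phi=\phi^\mu$. Let $j_*$ be the largest integer with $(1-\delta)^{j_*-1}\ge\epsilon/\delta^3$. Put $N_j=\lfloor(1-\delta)^jn\rfloor$, and for $1\le j\le j_*$ define

$$\mathcal B_j=\{n-N_{j-1}<i\le n-N_j\},\qquad U_j^2=\sum_{i\in\mathcal B_j}\phi_i^2,\qquad W_j=\sum_{i>n-N_{j-1}}|\phi_i| .$$

Lemma A.1(i) gives $\sum_i(\phi_i-1)^2\le\epsilon n$. Hence, for large $n$,
$$U_j^2\ge(1-\delta-o(1))^2\delta N_{j-1},\qquad |W_j-N_{j-1}|\le\delta N_{j-1}.$$
Let $\sigma=(1-\delta)G$ and $a_j=\sigma U_j/(2W_j)=O(n^{-1/2})$. On $(\mathbb R^2)^{j_*}$, take $x_0=0$ and
$$F(y^{(1)},\dots,y^{(j_*)})=\sum_j\Big(\frac\mu2|y^{(j)}|^2+a_j|y^{(j)}|\Big).$$

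The oracle returns the subgradient of least norm. For $i\in\mathcal B_j$ it adds a noise vector $\xi_i$ in the $j$th plane. This vector has length $\sigma$ and a fair random sign, and is orthogonal to $\sum_{k\in\mathcal B_j,\,k<i}\phi_k\xi_k$. Assumption 2.1 holds for large $n$, and $|\sum_{\mathcal B_j}\phi_i\xi_i|=\sigma U_j$.

Before $\mathcal B_j$, all queries and responses vanish in the $j$th plane. Afterwards, the subgradient of $a_j|y^{(j)}|$ has norm at most $a_j$. By (5), the $j$th component of the output has norm at least $(\sigma U_j-a_jW_j)/(n\mu)$. Thus

$$F(\tilde x_n)\ge\frac{\sigma^2}{4n\mu}\sum_j\frac{U_j^2}{W_j},\qquad\text{so}\qquad C\ge\frac{(1-\delta)^4}{4(1+\delta)}\,\delta j_* .$$

Finally, $j_*\sim\log(1/\epsilon)/|\log(1-\delta)|$ as $\epsilon\to0$. Let $\delta\to0$. ∎

### A.4 Proof of Proposition 3.1

Multiply (8) by $w_{i-1}$, sum, and use convexity. Only indices of order $n$ have nonzero weight. Summation by parts gives
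$$\sum_iw_{i-1}(b_{i-1}-b_i)\le(4G^2/\mu+o(1))\operatorname{TV}(\psi)/n,$$
while $n\sum_iw_{i-1}\eta_i\to\int\psi/q$. This proves the bound on $C$.

Lemma A.3 gives $\|\tilde x_n-\tilde x_n'\|=o(n^{-1/2})$. Since $1/(\mu j)\le\eta_j\le K/j$, the product in (6) is at most $Ki/k$ in absolute value for $i\ge1$. Hence $\phi_i^\lambda$ is bounded uniformly in $i$ and $n$. Riemann sums give $\phi^\lambda_{\lceil tn\rceil}\to\varphi_\lambda(t)$ for $t>0$.

The bound on $w$ now follows from Lemma A.1(ii) and dominated convergence. The central limit theorem follows from Lindeberg's theorem, because $\sqrt n\,\tilde x_n'=-n^{-1/2}\sum_i\phi_i^AA^{-1}\zeta_i$ has bounded coefficients. ∎

We record an identity for the next two proofs. By (4), $\varphi_\lambda-(q\varphi_\lambda)'/\lambda=\psi$ and $\varphi_\lambda(1)=0$. If $e$ is bounded and $qe$ is Lipschitz, integration by parts gives

$$\int_0^1\Big(1-\frac{q'}{2\lambda}\Big)e^2=\frac{q(1)e(1)^2}{2\lambda}+\int_0^1e\Big(e-\frac{(qe)'}\lambda\Big).\tag{12}$$

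Taking $e=\varphi_\lambda$ shows that the linear map $\psi\mapsto\varphi_\lambda$ has norm at most 2 on $L^2[0,1]$.

### A.5 Proof of Corollary 3.2

The function $\chi$ is concave, because $\chi'=2\pi\cot(\alpha/2)$. Direct integration gives $\int1/\chi=1$ and $\int\chi'^2=4\pi^2$.

The minimum defining $q$ replaces two arcs of $\chi/T$ by chords. Hence $|q'|\le T^{-1/2}$ and $\int q'^2\le4\pi^2/T^2$. On $[t_0,1-t_0]$ the function $q$ is symmetric and concave, so for large $T$ the function $\psi$ is a density with $\operatorname{TV}(\psi)\le3$. Also
$$\int\psi/q\le(1+o(1))\big(T+2\sqrt T\log(1/t_0)\big)=(1+o(1))T .$$
This gives the bound on $C$.

Put $e=\varphi_\lambda-1$. Then $e-(qe)'/\lambda=\psi-1+q'/\lambda$. Since $|1/\lambda-1/\rho|\le\Delta/2$, this function has $L^2$ norm at most $\pi\Delta/T+K\sqrt{t_0}$. As $q(1)\le T^{-3}$, identity (12) gives $\|e\|_{L^2}\le(\pi\Delta+o(1))/T$, uniformly in $\lambda$. ∎

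### A.6 Proof of Corollary 3.3

We have $\int\psi/q=(1+o(1))c\log c$ and $\operatorname{TV}(\psi)=O(\log c)$, which gives the bound on $C$.

Put $a=2/(L+\mu)$, $s=c\log(1/t)$, and
$$\omega(s)=\vartheta^2e^{-\rho s}+(a/h)\mathbf 1\{s\le h\}.$$
The density $\psi$ differs from $1+\omega(s)$ by $o(c^{-1/2})$ in $L^2(dt)$. By the operator bound after (12), we may replace $\psi$ by $1+\omega(s)$. With $\lambda'=\lambda-1/c$, formula (4) then becomes

$$\varphi_\lambda(t)=\frac\lambda{\lambda'}\big(1+e_{\lambda'}(s)\big),\qquad e_\lambda(s)=\lambda\int_0^s\omega(u)e^{-\lambda(s-u)}du-e^{-\lambda s}.$$

As $h\to0$, $e_\lambda$ converges in $L^2(0,\infty)$, locally uniformly in $\lambda>0$. Because $a\rho+\vartheta^2=1$, the limit has Laplace transform
$$\frac{(\lambda a-1)p+\lambda-\rho}{(p+\lambda)(p+\rho)} .$$
For $\lambda\in[\mu,L]$ we have $|\lambda a-1|\le\vartheta$ and $|\lambda-\rho|\le\vartheta\lambda$. By Plancherel's theorem, the squared norm of the limit is

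$$\frac{(\lambda a-1)^2\lambda\rho+(\lambda-\rho)^2}{2\lambda\rho(\lambda+\rho)}\le\frac{\vartheta^2}{2\rho}=J .$$

The left side is continuous in $\lambda$, $\lambda/\lambda'=1+O(1/c)$, and $|dt|\le ds/c$. Hence $\int(\varphi_\lambda-1)^2\le(J+o(1))/c$ uniformly on $[\mu,L]$. ∎

### A.7 Proof of Proposition 4.1

Here $K$ does not depend on $\theta$. All $o(\cdot)$ and $O(\cdot)$ terms refer to $n\to\infty$ with $\theta$ fixed.

*Step 1: the first two stages.* Lemma A.3 with $q(t)=\mu t$ gives
$$\mathbb EF(z)\le K/n,\qquad \|z\|\le Kn^{-1/2},\qquad \|\bar x\|\le Km_0^{-1/2},$$
and
$$\sum_{m_0<i\le m}\mathbb EF(x_{i-1})\le K+\frac{G^2}{2\mu r}\log\frac1\theta .\tag{13}$$
Also $\sum_{i\le m}g_i=\mu(\sum_{i<m}x_i-mx_m)$ has norm at most $K\sqrt n$.

For large $n$, each probe step increases the mean squared distance to $0$ by at most $2G^2h^2/N^2$; see (16) below. So every probe point has norm at most $Kn^{1/4}m_0^{-1/2}$. Hence $\|m_0\Gamma\|\le K\sqrt{m_0}/h$, and $\|Z_m\|\le K\sqrt n$.

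*Step 2: the worst case.* Put $\gamma_i=1/(2\mu\ell_i)$ and $\sigma_i=\|Z_i\|^2$. Expand $|Z_{i-1}+g_i|^2$, and use $\gamma_iZ_{i-1}=z-y_i$ and strong convexity. This gives

$$\frac{\gamma_i}2(\sigma_i-\sigma_{i-1})\le\mathbb E[F(z)-F(y_i)]-\frac\mu2\gamma_i^2\sigma_{i-1}+\frac{\gamma_i}2\|g_i\|^2.\tag{14}$$

Since $F\ge0$ and $\|g_i\|^2\le K+K\gamma_i^2\sigma_{i-1}$,
$$\sigma_i\le\Big(1-\frac1{2\ell_i}+\frac K{\ell_i^2}\Big)\sigma_{i-1}+K .$$
The product of these factors from $j+1$ to $i$ is at most $K\sqrt{\ell_i/\ell_j}$, so $\sigma_i\le K\sqrt{n\ell_i}$. It follows that $\|y_i\|=O(n^{-1/2})$ and $\|g_i\|\le G+o(1)$. The mean $\bar y$ of the $y_i$ satisfies
$$\|\bar y-z\|\le Kn^{-3/4}\sum_i\ell_i^{-3/4}\le Kn^{-1/2}.$$

Since $\gamma_i-2\mu\gamma_i^2\le\gamma_{i-1}$, inequality (14) also gives
$$\mathbb E\Big[F(y_i)-\frac\mu2|y_i-z|^2\Big]\le\mathbb EF(z)+\frac{\gamma_{i-1}\sigma_{i-1}-\gamma_i\sigma_i}2+\frac{\gamma_i}2(G^2+o(1)).$$
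Sum over $i$, and apply Jensen's inequality to the convex function $F-\frac\mu2|\cdot-z|^2$. We obtain
$$\frac n2\,\mathbb EF(\bar y)\le K+\frac{G^2}{4\mu}\log\frac1\theta .$$
Together with (13) and convexity, this proves the bound on $C$.

*Step 3: linearization.* Suppose Assumption 2.2 holds. By Lemma A.3, the variables $z$, $\bar x$ and $n^{-1}\sum_{i\le m}g_i$ differ from their linearized versions by $o(n^{-1/2})$ in $L^2$.

Let $\varsigma=n^{-1/4}$ in stage 2 and $\varsigma=n^{-1/2}$ in stage 3, and let $N'$ be the length of the stage. Each query has norm $O(\varsigma)$. It equals a term determined before the stage, minus $O(1/N')$ times the sum of the responses so far in the stage. Suppose the first term differs between the two runs by $o(\varsigma)$. By (7) and Lemma A.2, the $L^2$ distances $e_i$ between corresponding queries satisfy
$$e_i\le o(\varsigma)+O(1/N')\sum_{j<i}e_j+O(\varsigma/\sqrt{N'}).$$
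Gronwall's inequality gives $\max_ie_i=o(\varsigma)$.

Applied to stage 2, this gives $\|\Gamma-\Gamma'\|=o(n^{-1/2})$, which supplies the hypothesis for stage 3. Hence $\|\tilde x_n-\tilde x_n'\|=o(n^{-1/2})$.

*Step 4: the prefactor.* Consider the scalar linearized run with curvature $\lambda$ and noise variance $G^2$, and omit primes. Then $v_j=e^{-j\lambda h}v_0+o_{L^2}(n^{-1/4})$. The logarithmic series gives
$$\Big|\lambda h-\sum_{l\le r}(1-e^{-\lambda h})^l/l\Big|\le Kh^{r+1}.$$
Therefore $m_0\|\Gamma-\lambda(z-\bar x)\|\le K\sqrt{\theta n}$.

In stage 3, $Z_i=(1-\lambda\gamma_i)Z_{i-1}+\lambda z+\zeta_i$, and $0\le\prod_{j>i}(1-\lambda\gamma_j)\le K\sqrt{\theta n/\ell_i}$. Hence
$$\|Z_n\|\le K\sqrt\theta\,\|Z_m\|+K\|z\|\sum_i\sqrt{\frac{\theta n}{\ell_i}}+K\Big(\sum_i\frac{\theta n}{\ell_i}\Big)^{1/2}\le K\sqrt{n\theta\log(1/\theta)} .$$
Summing the responses of stages 1 and 3 gives
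$$n\lambda\tilde x_n+\sum_{i\le n}\zeta_i=Z_n-m_0\big(\Gamma-\lambda(z-\bar x)\big).$$
Compare this with (5). Since stage 2 has only $o(n)$ indices, $\limsup_n|\phi^\lambda-1|_n^2\le K\theta\log(1/\theta)$. Lemma A.1(ii) completes the proof. ∎

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

If $\zeta_i\equiv-\lambda x_0$, all responses vanish and $\tilde x_n=x_0$. Hence $p_0^\lambda+\langle\phi^\lambda\rangle=1$, and

$$|\phi^\lambda-1|_n^2=|\phi^\lambda|_n^2-1+2p_0^\lambda.\tag{15}$$

In model (2), the ratio defining $w$ equals $|\phi^\lambda|_n^2+n(\lambda Rp_0^\lambda/G)^2$. Together with (15), this gives (i).

For (ii), the hypothesis applied to model (2) gives $p_0^\lambda\to0$. In an eigenbasis of $A$, with eigenvalues $\lambda_k\in[\mu,L]$, we have $n\|\tilde x_n'\|^2=\sum_k|\phi^{\lambda_k}|_n^2V_{kk}$. Now use (15). ∎

### B.2 Proof of Lemma A.2

Fix $\delta>0$. Split $\zeta_j$ into a bounded centered part and a centered part of norm at most $\delta$, and split $y=y_1+y_2$ accordingly. Then
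$$\|y_2\|\le\delta\varsigma,\qquad \|y_1\|\le(G+\delta)\varsigma,\qquad \mathbb E|y_1|^4\le K_\delta\varsigma^4.$$
The function $\varrho$ is $2L$-Lipschitz. Since $A$ is the derivative of $\nabla F$ at $0$, also $|\varrho(x)|\le\delta|x|+K_\delta|x|^2$. Therefore $\|\varrho(y)\|\le\delta(2L+G+\delta)\varsigma+K_\delta\varsigma^2$. ∎

### B.3 Proof of Lemma A.3

Every $g\in\partial F(x)$ satisfies $g^\top x\ge F(x)+\frac\mu2|x|^2\ge\mu|x|^2$. So, for any step size,

$$\begin{aligned}\|x_i\|^2&\le(1-\mu\eta_i)\|x_{i-1}\|^2-2\eta_i\mathbb EF(x_{i-1})+\eta_i^2(G+L\|x_{i-1}\|)^2\\&\le(1-2\mu\eta_i+2L^2\eta_i^2)\|x_{i-1}\|^2+2G^2\eta_i^2 .\end{aligned}\tag{16}$$

The steps in (3) satisfy $1/(\mu i)\le\eta_i\le K/i$ and $1/\eta_i-\mu\le1/\eta_{i-1}$. Beyond an index independent of $n$, the second line of (16) therefore gives
$$b_i\le(1-\mu\eta_i/2)b_{i-1}+2G^2\eta_i.$$
This proves the bounds on $b_i$. The first line of (16) then gives (8).

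Let $e_i=x_i-x_i'$. By (7), strong monotonicity of $\nabla F$ and Young's inequality, for large $i$,
$$\|e_i\|^2\le(1-\tfrac32\mu\eta_i)\|e_{i-1}\|^2+K\eta_i\|\varrho(x'_{i-1})\|^2+K\eta_i^3 .$$
Lemma A.2 gives $\|\varrho(x'_{i-1})\|^2=o(\eta_i)$. Hence
$$\frac{\|e_i\|^2}{\eta_i}\le\Big(1-\frac{\mu\eta_i}2\Big)\frac{\|e_{i-1}\|^2}{\eta_{i-1}}+o(\eta_i),$$
and $\|e_i\|^2/\eta_i\to0$ uniformly in $n\ge i$. ∎

### B.4 Proof of Lemma A.4

By (6), $p_n^\lambda=w_n$ and $p_{i-1}^\lambda=w_{i-1}+p_i^\lambda-\phi_i^\lambda/n$. The weights cancel when we subtract the equations for the two curvatures. Thus $q_n=0$ and
$$\Delta\,\dot q_i=\phi_i^\mu-\phi_i^L,\qquad \Delta\,(D_i-1)=\frac{\phi_i^\mu-1}\mu-\frac{\phi_i^L-1}L .$$
Lemma A.1(i) now gives $q_0\to0$ and (9).

Next, $s_i=(1-\lambda\eta_i)s_{i-1}+\eta_i(u_i+\lambda s_{i-1})$, so (5) gives $\lambda\sum_iw_is_i=\langle\phi^\lambda(u+\lambda s^-)\rangle$. Subtracting again,
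$$(L-\mu)\sum_iw_is_i=\langle(L\phi^L-\mu\phi^\mu)s^-\rangle+\langle(\phi^L-\phi^\mu)u\rangle .$$
Cauchy–Schwarz and Lemma A.1(i) give (10). ∎

### B.5 Proof of Lemma A.5

We keep the iterates on a cone. Tangential noise makes their height deterministic, and the objective grows linearly with the height. Put

$$Y=\frac{\delta\tau}\mu,\qquad \bar q_i=\max(q_i,\tau),\qquad s_i^\circ=\frac Y{\bar q_i}\le\frac\delta\mu,\qquad a^2=\frac{(1-6\delta)G^2}{2nY}.$$

For $x=(y,z)\in\mathbb R^2\times\mathbb R$, let
$$F(x)=\frac\mu2|x|^2+2a\max(z,\,|y|-z),\qquad x_0=x^*=0 .$$

*Step 1: the oracle.* We maintain $|y_i|=as_i$ and $z_i=as_i/2$ for a deterministic sequence $s_i\ge0$. Choose $i_n=o(n)$ with $\eta_i\le1/\mu$ for $i>i_n$. Up to step $i_n$ the oracle returns $0$, so $s_i=0$.

For $i>i_n$, let $e$ be a unit vector with $y_{i-1}=as_{i-1}e$, and let $e^\perp$ be a unit vector orthogonal to it. With a fair random sign, the oracle returns
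$$g_i=\mu x_{i-1}+a\big((1+\beta_i/4)e,\,-\beta_i/2\big)\pm\sigma_i(e^\perp,0).$$
If $|\beta_i|\le4$, the middle term is a convex combination of $(0,2a)$ and $(2ae,-2a)$. So the conditional mean is a subgradient.

Write $\tilde s_i=(1-\mu\eta_i)s_{i-1}$ and $\kappa_i=1+5\beta_i/4$. Direct substitution shows that the next iterate has the required form if

$$s_i=\tilde s_i+\eta_i\beta_i,\qquad \sigma_i^2=a^2\kappa_i(2s_i-\eta_i\kappa_i)/\eta_i.\tag{17}$$

Both $\kappa_i$ and $2s_i-\eta_i\kappa_i$ are nonnegative exactly when
$$\beta_i\ge\beta_i^-:=\max\Big\{-\frac45,\ \frac43\Big(1-\frac{2\tilde s_i}{\eta_i}\Big)\Big\}.$$
In that case $s_i\ge0$, and $\beta_i=\beta_i^-$ gives $\sigma_i=0$.

Call $i$ *hot* if $n\eta_i\bar q_i\ge1-\delta$, and *cold* otherwise. At cold indices take $\beta_i=\beta_i^-$. At hot indices move toward the target $s_i^\circ$:
$$\beta_i=\max\Big\{\beta_i^-,\ \min\Big(\frac{s_i^\circ-\tilde s_i}{\eta_i},\,3\delta\Big)\Big\}.$$
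Then $-4/5\le\beta_i\le4/3$. By induction $0\le s_i\le4/(3\mu)$, and $u_i=\beta_i-\mu s_{i-1}$ satisfies $|u_i|\le3$.

If $\sigma_i\ne0$, then $i$ is hot, $\beta_i\le3\delta$ and $s_i\le s_i^\circ$. By (17),
$$\sigma_i^2\le2a^2nY\,\frac{1+4\delta}{1-\delta}\le(1-\delta)G^2 .$$
Since $a\to0$, Assumption 2.1 holds for large $n$.

*Step 2: the sequence is rarely below its target.* Put $P_i^-=(Y-\bar q_is_i)_+$, and let $\nu_-$ be the fraction of indices with $P_i^->0$. Take such an index $i>i_n$, and let $\hat s=\min(s_{i-1},s_{i-1}^\circ)$. Then $s_i\ge\hat s+\eta_i(\beta_i-\delta)$ and $\bar q_{i-1}\hat s=Y-P_{i-1}^-$. Hence
$$n(P_i^--P_{i-1}^-)\le\frac\delta\mu|\dot q_i|-n\eta_i\bar q_i(\beta_i-\delta).$$
If $i$ is hot, then $\beta_i\ge3\delta$, and the last term is at most $-\delta$. If $i$ is cold, that term is at most $1$. Cold indices have $D_i<1-\delta$, so their fraction is at most $K\epsilon$ by (9).

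When $P_i^-=0$, the increment is nonpositive. Summing over $i>i_n$ and using (9),
$$-Y\le-\delta\nu_-+K\epsilon+K\sqrt{\epsilon\nu_-}+o(1).$$
Since $Y\le K\epsilon$, we get $\nu_-\le K\epsilon$ for large $n$.

*Step 3: the product $q_is_i$ rarely exceeds $Y$.* For every $i$,

$$n(q_is_i-q_{i-1}s_{i-1})=u_i+\mathcal E_i,\qquad \mathcal E_i=(D_i-1)u_i+\dot q_is_{i-1},\tag{18}$$

and $|\mathcal E|_n\le K\sqrt\epsilon$ by (9). Put $P_i^+=(q_is_i-Y)_+$, and let $\nu_+$ be the fraction of indices with $P_i^+>0$.

At such an index $q_i>0$ and $s_i>s_i^\circ$, so $\beta_i=\beta_i^-$. If $\beta_i^->-4/5$, then $s_i=\eta_i\kappa_i/2\le4\eta_i/3$. This would give $q_is_i\le4D_i/(3n)=O(n^{-1/2})$, which is less than $Y$ for large $n$. Therefore $\beta_i=-4/5$, and (18) gives $n(P_i^+-P_{i-1}^+)\le-4/5+\mathcal E_i$.

Summing, $\frac45\nu_+\le K\sqrt{\epsilon\nu_+}$. Hence $\nu_+\le K\epsilon$.

*Step 4: conclusion.* Write $I=I_n(\tau)$. The fraction of indices with $q_i<\tau$ is at most $\tau I=\mu YI/\delta$. At any other index with $P_i^-=P_i^+=0$, we have $q_is_i=Y$. If this holds at both $i-1$ and $i$, then $u_i=-\mathcal E_i$ by (18). Steps 2 and 3 therefore give
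$$|u|_n^2\le K(\epsilon+YI),\qquad \langle s^-\rangle\ge YI-K\epsilon,\qquad |s^-|_n^2\le K\langle s^-\rangle .$$
Insert these in (10). Young's inequality gives
$$\sum_iw_is_i\ge(1-\delta)\langle s^-\rangle-\delta YI-K\epsilon\ge(1-2\delta)YI-K\epsilon .$$
Finally, $F(\tilde x_n)\ge2a\sum_iw_iz_i=a^2\sum_iw_is_i$. Substituting the values of $a^2$ and $Y$ proves the lemma. ∎
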